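\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Lossless Coding with Maximum and Average Redundancy:\\ The Exact Integer Trade-Off in $O(n\log n)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the trade-off between maximum pointwise redundancy and average redundancy for $D$-ary prefix codes with integer lengths and a known source on $n$ symbols. For every feasible real limit $R$ on the pointwise redundancy, the least average length equals the Huffman average length plus fewer than $2n$ fixed terms of the form $\sigma_k\lceil R_k-R\rceil_+$. A Huffman-like merging rule finds all the terms in $O(n\log n)$ arithmetic operations, whereas package-merge is quadratic in the worst case for a single $R$. The rule also attaches one threshold to each internal node of the Huffman tree, from which optimal lengths for any feasible $R$ are read in $O(n)$ operations. Given the logarithms of the probabilities, any convex combination of the two redundancies is minimized in $O(n\log n)$ operations, and optimal limits for all combinations are found in $O(n\log^2 n)$. For binary codes the trade-off curve can have $\Theta(n^2)$ steps, and listing the terms in order requires $\Omega(n\log n)$ operations in the algebraic computation tree model, even for sorted probabilities.
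\end{abstract}

\section{Introduction}

Two basic measures of a prefix code for a known source are its average redundancy and its maximum pointwise redundancy. Huffman's algorithm minimizes the first \cite{huffman}. The second is minimized by the generalized Shannon code \cite{drmota}, and by Huffman's algorithm with the sum replaced by a maximum \cite{golumbic,baer-framework,gagie}. The two optima are generally attained by different codes.

Charalambous, Charalambous and Rezaei \cite{source} proposed minimizing a convex combination of a maximum and an average, for all values of the weighting parameter at once, both for codeword lengths and for redundancies. They solved the length version with real-valued lengths by a merging rule, developed further in \cite{journal}, and left Huffman-like algorithms for integer lengths to later research. For the redundancy version the integer constraint is the whole difficulty. With real lengths, the self-information makes both redundancies zero and there is nothing to trade.

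This paper gives a Huffman-like solution of the redundancy version. The two classical algorithms are run once each. The run with sums supplies a set of masses, and the run with maxima supplies their positions. One pass through the Huffman tree then merges these masses into an exact formula for the entire trade-off. The formula has linearly many terms, although the curve it describes may have quadratically many steps.

\subsection{Objectives and Related Problems}

Let ${\cal X}$ be an alphabet of $n$ symbols with probabilities $p(x)>0$, the least being $p_{\min}$. The code alphabet has $D\ge2$ letters, $n>D$, and $\log$ means $\log_D$, except inside asymptotic bounds, where the base is two. An integer vector ${\bf l}$ is the length vector of a prefix code exactly when $\sum_x D^{-l(x)}\le1$; such vectors are called admissible. Put
\[
L({\bf l})=\sum_{x}p(x)l(x),\qquad r({\bf l})=\max_{x}\big(l(x)+\log p(x)\big).
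\]
The average redundancy is $L({\bf l})-{\mathbb H}({\bf p})$, where ${\mathbb H}$ is the entropy. Write $C_H$ for the average length of a Huffman code, and $\lceil y\rceil_+=\max(\lceil y\rceil,0)$.

\begin{problem}\label{p1}
For every real $R$, determine
\[
C(R)=\min\{L({\bf l}):{\bf l}\text{ admissible},\ r({\bf l})\le R\}
\]
and a vector attaining it. The minimum of the empty set is $\infty$.
\end{problem}

\begin{problem}[the redundancy pay-off of \cite{source}, with integer lengths]\label{p2}
For every $\alpha\in[0,1]$, find an admissible ${\bf l}$ minimizing
\[
\alpha\, r({\bf l})+(1-\alpha)\big(L({\bf l})-{\mathbb H}({\bf p})\big).
\]
\end{problem}

At the least feasible $R$, Problem~\ref{p1} asks for the best average among all minimax codes. For $R$ just below $1$, it asks for the best code in which no codeword is longer than in the Shannon code.

For one fixed $R$, Problem~\ref{p1} can be solved by the package-merge algorithm of Larmore and Hirschberg \cite{lh}; see Baer \cite{baer-quasi,baer-dary} for general convex penalties and $D$-ary codes. That algorithm spends $O(n)$ operations on each level of the code tree, and there may be order $n$ levels. When all symbols share one length limit, faster algorithms come from shortest paths with a prescribed number of links \cite{schieber}, and Chi and Lian \cite{chi} recently reached $O(n\log(\ell+1))$ for sorted weights and a single limit $\ell$. The reduction they use does not cover limits which depend on the symbol. Baer \cite{baer-framework} connects the two redundancies by exponential averages, a different criterion. No earlier subquadratic worst-case algorithm appears to be known for either problem, even for one arbitrary value of $R$ or $\alpha$.

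Theorem~\ref{formula} below gives the formula for $C$. Theorems~\ref{codes} and~\ref{alpha} give the optimal codes, Theorem~\ref{time} the running times, and Theorem~\ref{lower} the lower bounds. Arithmetic operations and comparisons on real numbers have unit cost, and the implied constants do not depend on $D$. In Problem~\ref{p1} a limit $R$ is represented by $D^R$, so that no logarithms are needed. In Problem~\ref{p2} the numbers $\log p(x)$ are taken as given.

\section{Problem~\ref{p1}: Package Weights and Merging Rule}

This section regards the lists of package-merge as functions of a real time. Their finite entries turn out to interlace the node weights of a single Huffman tree. This removes the need to sort, and what remains of package-merge is a rule for merging measures.

Let $m=\lceil(n-1)/(D-1)\rceil\ge2$, and give each symbol the offset $\log p(x)$. Add $(D-1)m+1-n\le D-2$ dummy symbols of weight $0$ and offset $\log p_{\min}$, and require length plus offset to be at most $R$ for all symbols. This does not change $C$. Indeed, if $\ell$ is the largest length of an admissible vector, then $D^\ell(1-\sum_xD^{-l(x)})$ is a nonnegative integer congruent to $1-n$ modulo $D-1$. So the dummies fit at length $\ell$, and $\ell+\log p_{\min}\le r({\bf l})$.

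From now on $n=(D-1)m+1$. The weights are $w_1\le\dots\le w_n$ and the offsets are $g_1\le\dots\le g_n$. For $t\ge g_1$, the conditions $g_j\le t$ and $w_j\le D^t$ are equivalent. All lists are nondecreasing and are continued by entries equal to $\infty$. Put $G_i=\{D(i-1)+1,\dots,Di\}$.

List the nodes of a Huffman tree in the order in which Huffman's algorithm consumes them, with the root last. Leaves are consumed in index order and internal nodes in order of creation. The node weights satisfy $a_1\le\dots\le a_{Dm+1}$ \cite{gallager}, and the $i$th internal node has weight
\[
q_i=\sum_{j\in G_i}a_j,\qquad q_m=1 .
\]
Thus $a$ is the sorted merge of $w$ and $q$. Let $\pi(j)$ be the number of internal nodes in the first $j$ positions. A parent follows its children, so $\pi(j)<i$ for $j\in G_i$, $i\le m$.

For real $t$, let $W_t$ list the weights $w_j$ with $g_j\le t$. Let $A_t$ have no finite entries for $t<g_1$, and define
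\begin{equation}\label{pm}
P_t(i)=\sum_{j\in G_i}A_{t-1}(j),\qquad A_t=\text{the sorted merge of $W_t$ and $P_t$}.
\end{equation}
The entries of $P_t$ are called packages. The lists are right-continuous step functions of $t$. Part 2 of the next lemma is the coin collector argument of \cite{lh}, included for completeness.

\begin{lemma}\label{basic}
The following hold.
\begin{enumerate}
\item $A_t(j)\ge a_j$ and $P_t(i)\ge q_i$. These entries are nonincreasing in $t$, and are at most $D^t$ when finite. The list $P_t$ has at most $m$ finite entries.
\item $C(R)=\sum_{j\le Dm}A_{R-1}(j)=\sum_{i\le m}P_R(i)$.
\item If $C(R)<\infty$, then $C(R)-C(R+1)=P_R(m)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Each statement passes from $t-1$ to $t$ by \eqref{pm}. For the last one, use $n+m=Dm+1$.

2) Give symbol $j$ a coin of cost $w_j$ and width $D^{-k}$ at each integer level $k$ with $1\le k\le R-g_j$. The coins with $k\le l_j$ have total cost $L({\bf l})$ and total width $(n-\sum_jD^{-l_j})/(D-1)$. This width is at least $m$ exactly when ${\bf l}$ is admissible. Conversely, take any set of coins of width at least $m$, and let $l_j$ count the coins of symbol $j$. Moving these coins to levels $1,\dots,l_j$ keeps the cost and does not reduce the width. So ${\bf l}$ is admissible, every $l_j$ is positive, and $l_j\le R-g_j$. Hence $C(R)$ is the least cost of reaching width $m$.

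The least cost of reaching width $sD^{-k}$ with coins of levels at least $k$ is the sum of the first $s$ entries of $A_{R-k}$. This follows by downward induction on $k$. If $u\le s$ coins of level $k$ are used, the others must reach width $D(s-u)D^{-k-1}$, which costs the sum of the first $s-u$ entries of $P_{R-k}$. Minimizing over $u$ gives the claim. Take $k=1$ and $s=Dm$.

3) Here $R\ge g_n$, so $A_R$ consists of all $n$ weights and $m$ packages, with total $1+C(R)$. Its largest finite entry is $P_R(m)$, since $P_R(m)\ge q_m=1$. The other $Dm$ entries add up to $C(R+1)$.
\end{proof}

Write $\med$ for the median of three numbers, and set $P_t(0)=0$.

\begin{lemma}[Interlacing]\label{inter}
The following hold for every real $t$.
\begin{enumerate}
\item If $i\ge1$ and $P_t(i)<\infty$, then $q_i\le P_t(i)\le q_{i+1}$.
\item Let $j\le Dm$, $k=\pi(j)$ and $A_t(j)<\infty$. Then
\begin{equation}\label{median}
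A_t(j)=\med\big(a_j,P_t(k),a_{j+1}\big).
\end{equation}
The $j$ smallest entries of $A_t$ can be taken to be the first $k'$ packages and the first $j-k'$ entries of $W_t$, where $k'=k$ if $P_t(k)\le a_{j+1}$, and $k'=k-1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove, for all $i,j\ge1$,
\begin{align}
q_{i+1}\le D^t&\ \Longrightarrow\ P_t(i)\le q_{i+1},\label{i1}\\
t\ge g_1,\ a_{j+1}\le D^t&\ \Longrightarrow\ A_t(j)\le a_{j+1}.\label{i2}
\end{align}
For $t<g_1+1$, statement \eqref{i1} is vacuous, because $q_2\ge Dp_{\min}>D^t$.

Statement \eqref{i1} at $t$ implies \eqref{i2} at $t$. To see this, let $u=\pi(j+1)$. The $j+1-u$ leaves in the first $j+1$ positions belong to $W_t$. If $u\ge2$, then $P_t(u-1)\le q_u\le a_{j+1}$ by \eqref{i1}. So at least $j$ entries of $A_t$ are at most $a_{j+1}$.

For $t\ge g_1+1$, statement \eqref{i2} at $t-1$ implies \eqref{i1} at $t$. Indeed, $q_{i+1}\le D^t$ forces $a_{Di+1}\le D^{t-1}$, and therefore $P_t(i)\le\sum_{j\in G_i}a_{j+1}\le q_{i+1}$. This completes the induction.

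Finite entries are at most $D^t$. Hence the conclusions of \eqref{i1} and \eqref{i2} hold for all finite entries, which proves part 1.

In part 2 we have $a_j\le A_t(j)\le D^t$. The $j-k$ lightest leaves are therefore in $W_t$, and they are at most $a_j$. All other leaves are at least $a_{j+1}$, and so are the packages $P_t(i)\ge q_{k+1}$ with $i>k$. This settles the case $k=0$.

For $k\ge1$, the first $k-1$ packages are at most $q_k\le a_j$ by \eqref{i1}. So $A_t$ consists of $j-1$ entries which are at most $a_j$, the entry $P_t(k)$, and entries which are at least $a_{j+1}$. If $P_t(k)\le a_{j+1}$, the first two kinds are $j$ smallest entries, and $A_t(j)=\max(a_j,P_t(k))$ because $A_t(j)\ge a_j$. Otherwise $A_t(j)\ge a_{j+1}$. Then $A_t(j)=a_{j+1}<P_t(k)$, so the $j$th entry is the next leaf.
\end{proof}

Two sets of data enter the merging rule. The first is the \emph{birth times}
\[
b_i=\min\{t:P_t(i)<\infty\},\qquad 1\le i\le m .
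\]
Let $\beta$ be the sorted merge of the lists $g$ and $b$. Then $A_t(j)$ is finite exactly when $t\ge\beta_j$, so $b_i=\beta_{Di}+1$. Thus the $b_i$ are produced from the offsets by repeatedly replacing the $D$ smallest numbers by their maximum plus one. This is Golumbic's algorithm \cite{golumbic}. By Lemma~\ref{basic}, the least feasible limit is $R_0=b_m$.

The second comes from the Huffman tree. For $1\le k<i\le m$ put
\[
J(k,i)=\{j\in G_i:\pi(j)=k\},\qquad I(k,i)=\bigcup_{j\in J(k,i)}[a_j,a_{j+1}).
\]
Call $(k,i)$ an \emph{arc} if $J(k,i)$ is nonempty. Its \emph{capacity} is the length $|I(k,i)|$. For fixed $k$, the intervals $I(k,i)$ tile $[q_k,q_{k+1})$ in order of $i$. As $j$ increases, the sum $k+i$ increases at each new arc and stays between $3$ and $2m-1$. So there are at most $2m-3$ arcs.

A \emph{profile} is a nonnegative measure on the time axis consisting of finitely many atoms. Its tail is $\bar\mu(t)=\mu((t,\infty))$. The \emph{merging rule} performs three steps for each of $i=1,\dots,m$ in turn.
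\begin{itemize}
\item[(M1)] Add the profiles $\nu_{k,i}$ sent along the arcs into $i$, and delay every atom by one unit of time.
\item[(M2)] Delete the atoms at times at most $b_i$. If $i<m$, place an atom at $b_i$ which brings the total mass up to $q_{i+1}-q_i$. Call the result $\mu_i$.
\item[(M3)] If $i<m$, go through the arcs $(i,i')$ in increasing order of $i'$. Send along each arc the latest remaining mass of $\mu_i$, in an amount equal to its capacity, dividing an atom if necessary. This piece is $\nu_{i,i'}$.
\end{itemize}

\begin{theorem}\label{formula}
The merging rule is well defined, and
\begin{equation}\label{tail}
P_t(i)=q_i+\bar\mu_i(t)\qquad\text{for } t\ge b_i .
\end{equation}
The last profile $\mu_m$ has $K\le2m-3$ atoms. Let their times be $R_1<\dots<R_K$ and their masses $\sigma_1,\dots,\sigma_K$. Then $C(R)=\infty$ for $R<R_0$, and
\begin{equation}\label{main}
C(R)=C_H+\sum_{k=1}^K\sigma_k\,\lceil R_k-R\rceil_+\qquad\text{for all real }R\ge R_0 .
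\end{equation}
\end{theorem}

\begin{proof}
Suppose that the rule is well defined and \eqref{tail} holds at all nodes $k<i$. For such $k$ and every real $t$,
\[
q_k+\bar\mu_k(t)=\min\big(P_t(k),q_{k+1}\big).
\]
For $t\ge b_k$ this follows from Lemma~\ref{inter}, and for $t<b_k$ both sides equal $q_{k+1}$. Step (M3) hands out the latest mass first, so
\[
\bar\nu_{k,i}(t)=\big|I(k,i)\cap[q_k,q_k+\bar\mu_k(t))\big|
=\sum_{j\in J(k,i)}\Big(\med\big(a_j,P_t(k),a_{j+1}\big)-a_j\Big).
\]
Let $t\ge b_i$. Then $A_{t-1}(j)$ is finite for all $j\in G_i$, and \eqref{median} applies. Positions with $\pi(j)=0$ have $A_{t-1}(j)=a_j$. Hence
\[
\sum_k\bar\nu_{k,i}(t-1)=\sum_{j\in G_i}\big(A_{t-1}(j)-a_j\big)=P_t(i)-q_i .
\]
The left side is the tail at $t$ after (M1), and (M2) does not alter it. For $i<m$, the mass added in (M2) is $q_{i+1}-P_{b_i}(i)$, which is nonnegative by Lemma~\ref{inter}. This proves \eqref{tail}.

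A node with $d$ outgoing arcs creates at most one atom in (M2) and at most $d-1$ in (M3). So $K$ is at most the number of arcs.

Finally, Lemma~\ref{basic} and \eqref{tail} give
\begin{equation}\label{diff}
C(R)-C(R+1)=\bar\mu_m(R),\qquad R\ge R_0 .
\end{equation}
Sum this over $R,R+1,R+2,\dots$, using $C=C_H$ for large arguments. The atom at $R_k$ is counted $\lceil R_k-R\rceil_+$ times.
\end{proof}

\section{Optimal Code Lengths}

This section obtains optimal length vectors for both problems. For each internal node $i$, let $k=\pi(Di)$ and define the \emph{threshold}
\begin{equation}\label{thr}
s_i=\min\{t\ge b_k:\bar\mu_k(t)\le a_{Di+1}-q_k\},
\end{equation}
with $s_i=-\infty$ if $k=0$. By \eqref{tail}, $P_t(k)\le a_{Di+1}$ exactly when $t\ge s_i$.

\begin{theorem}\label{codes}
Let $R\ge R_0$ and $i_0=m$. For $k=1,2,\dots$, as long as $i_{k-1}>0$, put
\[
i_k=\pi(Di_{k-1})-{\bf 1}[R-k<s_{i_{k-1}}],\qquad n_k=Di_{k-1}-i_k .
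\]
This stops within $m$ steps, and the lengths $l_j=\#\{k:n_k\ge j\}$ solve Problem~\ref{p1} at $R$.
\end{theorem}

\begin{proof}
The $i_k$ decrease strictly, since $\pi(Di)<i$. By Lemma~\ref{basic}, the first $Di_0$ entries of $A_{R-1}$ have the finite sum $C(R)$. Suppose that the first $Di_{k-1}$ entries of $A_{R-k}$ are finite. By Lemma~\ref{inter}, they are the weights $w_1,\dots,w_{n_k}$, all in $W_{R-k}$, together with $i_k$ packages. These packages are formed from the first $Di_k$ entries of $A_{R-k-1}$, which are therefore finite.

It follows that the coins of level $k$ and symbols $j\le n_k$ all exist, and that over all $k$ their total cost is $C(R)$. Their total width is $\sum_k(Di_{k-1}-i_k)D^{-k}=m$. By the proof of Lemma~\ref{basic}, counting the coins of each symbol gives an optimal vector.
\end{proof}

For $\lambda\ge0$, let $\tau(\lambda)$ be the least $R\ge R_0$ with $\bar\mu_m(R)\le\lambda$. This is a nonincreasing function with values in $\{R_0,\dots,R_K\}$.

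\begin{theorem}\label{alpha}
Let $0\le\alpha<1$ and $\lambda=\alpha/(1-\alpha)$. Among the $K+1$ numbers
\[
R_k+\lceil\tau(\lambda)-R_k\rceil,\qquad 0\le k\le K,
\]
let $R^\dagger$ minimize $\lambda R+C(R)$. Then the vector of Theorem~\ref{codes} at $R^\dagger$ solves Problem~\ref{p2}. For $\alpha=1$ the same holds with $R^\dagger=R_0$.
\end{theorem}

\begin{proof}
The case $\alpha=1$ is immediate. Otherwise, the minimum of $\lambda r({\bf l})+L({\bf l})$ equals the minimum of $\lambda R+C(R)$ over $R\ge R_0$, and a solution of Problem~\ref{p1} at a minimizing $R$ attains it. By \eqref{main}, $C$ is right-continuous and changes only on the classes $R_k+{\mathbb Z}$, so only points of these classes need be considered. By \eqref{diff}, moving from $R$ to $R+1$ changes the objective by $\lambda-\bar\mu_m(R)$. This is negative for $R<\tau(\lambda)$ and nonnegative afterwards. So a best point of each class is its first point not below $\tau(\lambda)$.
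\end{proof}

\subsection{An Algorithm for Computing the Trade-Off}

The algorithm sorts the weights, runs the algorithms of Huffman and Golumbic, and applies (M1)--(M3). Before a profile is cut, it records the thresholds \eqref{thr} which refer to that profile. Altogether it performs $O(m)$ operations on profiles.

The costly operation is adding two profiles whose atoms interleave. For sets of integers, Farach and Thorup \cite{farach} handled such merges with a potential based on gaps. Logarithmic amortized bounds are due to Iacono and \"Ozkan \cite{iacono} and, with shifts, to Bille, Ettienne and G{\o}rtz \cite{bille}. Since cuts by mass are also needed here, a direct proof is given, with a variant of the same potential.

\begin{lemma}\label{ds}
Suppose that all atoms stay at integers of $[0,2^h)$, where $h\ge1$. Starting with no profiles, any $M$ of the following operations can be performed in $O(Mh)$ steps in total: create a one-atom profile; translate or discard a profile; search or cut a profile at a given time or tail mass; replace two profiles by their sum.
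\end{lemma}

\begin{proof}
\emph{Representation.} A nonempty profile is an ordered tree with its atoms on level $0$ and its root on level $h$. The \emph{hull} of a node is the interval from its first atom to its last, and its \emph{span} is the length of the hull. The only invariant is that a node on level $k$ has span less than $2^k$. Each node stores its mass, its span, its distance from the preceding sibling, and a linked list of its children. Only the root stores an absolute position, so a translation takes constant time. Other positions are recovered while descending.

Two consecutive nodes on level $k$ whose union has span less than $2^k$ can be \emph{fused} in constant time by concatenating their lists of children. To \emph{reduce} a list, scan it from the left and fuse whenever possible. Afterwards any two consecutive nodes together span at least $2^k$. A fusion destroys a node, so its cost is charged to the creation of that node and is ignored below.

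A search or cut descends from the root, reducing each list of children that it meets. A reduced list of children has at most three members. A cut then divides the nodes on the path. These operations, and the creation of an atom, take $O(h)$ steps and create $O(h)$ nodes.

\emph{Addition.} Let the supports be $S$ and $T$. A call on level $k$ receives two lists of level-$k$ nodes, one from each tree, which hold all atoms in some interval. It returns one list holding their sum. The first call receives the two roots.

The call reduces both lists. A node is then \emph{close} if its hull is at distance less than $2^k$ from a hull in the other list. The remaining nodes are kept unchanged. Their hulls meet no other hull, so they separate the close nodes into runs. If $k=0$, the close nodes are pairs of atoms at equal times, and each pair is combined. If $k\ge1$, the children of each run are passed to a call on level $k-1$, and the returned nodes are packed greedily from the left into new level-$k$ nodes. On level $h$ this produces a single root.

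Let $\gamma_k$ be the total number of close nodes on level $k$. A close node on level $k+1$ contains the first atoms of at most four reduced nodes of its tree on level $k$. So there are at most $4\gamma_{k+1}$ reduced nodes on level $k<h$. In a greedy packing, the first atoms of the first, third, fifth, \dots\ new nodes are more than $2^k$ apart, and hence come from different close nodes. So at most $2\gamma_k$ nodes are created on level $k$. The addition therefore costs $O(\sum_k\gamma_k)$.

\emph{Counting close nodes.} If $x\in S$, $y\in T$ and $|x-y|<2^{k+1}$, then $x$ and $y$ belong to the same call on level $k$. This holds for $k=h$. For smaller $k$, they belong by induction to the same call on level $k+1$. There their nodes are close, as is any node between them, so they lie in one run.

Every close node on level $k$ contains a \emph{witness}, an atom at distance less than $2^k$ from the other support. Suppose four close nodes of $S$ had witnesses $x_1<\dots<x_4$ with $x_4-x_1<2^k$. All four would be at distance less than $2^{k+1}$ from one atom of $T$, hence in the same call. The second node and its successor would lie between $x_1$ and $x_4$, although the list is reduced. This is impossible, and likewise for $T$. Hence the intervals $[x,x+2^k)$, taken for one witness $x$ of each close node, cover no point more than six times.

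Let $N_k(S)$ be the set of reals at distance less than $2^{k+1}$ from $S$, and put
\[
\Phi(S)=\sum_{k=0}^h2^{-k}|N_k(S)| .
\]
The intervals above lie in $N_k(S)\cap N_k(T)$. Therefore
\[
\sum_k\gamma_k\le6\big(\Phi(S)+\Phi(T)-\Phi(S\cup T)\big).
\]
A new atom or a cut raises the sum of $\Phi$ over all profiles by at most $4(h+1)$, and no other operation raises it. So all additions together cost $O(Mh)$.
\end{proof}

\begin{theorem}\label{time}
The following bounds hold for deterministic algorithms with unit-cost arithmetic.
\begin{enumerate}
\item The limit $R_0$, the terms of \eqref{main} in order, and the thresholds \eqref{thr} are computed in $O(n\log n)$ operations.
\item After this, for any $R\ge R_0$, the value $C(R)$ takes $O(\log n)$ operations and an optimal length vector takes $O(n)$.
\item Given the numbers $\log p(x)$, Problem~\ref{p2} is solved for one $\alpha$ in $O(n\log n)$ operations. A partition of $[0,1]$ into intervals, each with a limit $R$ whose code is optimal throughout that interval, is computed in $O(n\log^2n)$ operations.
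\end{enumerate}
\end{theorem}

\begin{proof}
1) By induction, $b_i$ and the times of all atoms at node $i$ have the form $g_j+z$ with an integer $0\le z\le i$. These times are encoded by integers as follows. Put $g'_1=0$ and
\[
g'_{j+1}=g'_j+\min(g_{j+1}-g_j,\,m+1).
\]
For $0\le z\le m$, the numbers $g'_j+z$ have the same order and the same ties as the numbers $g_j+z$. Also $g'_j=O(n^2)$, and the numbers $D^{g'_j}$ are obtained from the probabilities in $O(n)$ operations. Repeated squaring and binary search give each $\lfloor g'_j\rfloor$ in $O(\log n)$ operations. One sort gives the rank $\rho_j\in\{0,\dots,n-1\}$ of the fractional part of $g'_j$ among the distinct fractional parts.

Encode $g_j+z$ by $n(\lfloor g'_j\rfloor+z)+\rho_j$. The encoding preserves order, has range $O(n^3)$, and turns a unit delay into a translation by $n$. An atom keeps its index $j$, so its true time can be recovered. Now apply Lemma~\ref{ds} with $h=O(\log n)$ and $M=O(m)$.

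2) The vector comes from Theorem~\ref{codes} and a counting sort of the $n_k$. For the value, assume $R<R_K$, since otherwise it is $C_H$. Note that $R_K\le g_n+m\le R_0+m$. Split $R-R_0=z+\phi$ and $R_k-R_0=z_k+\phi_k$ into integer and fractional parts by binary search. Then
\[
C(R)=C_H+\sum_{R_k>R}\sigma_k(z_k-z)+\sum_{R_k>R,\ \phi_k>\phi}\sigma_k .
\]
The first sum comes from two tables of suffix sums. For the second, insert the atoms in decreasing order of time into a fixed balanced tree over the $\phi_k$ with subtree sums, and keep every version by copying the path of each insertion. This adds $O(n\log n)$ operations to part 1 and answers a query in $O(\log n)$.

3) For one $\alpha$, combine Theorem~\ref{alpha} with part 2.

For all $\alpha$, let $\psi_1<\dots<\psi_d$ be the distinct fractional parts of $R_k-R_0$, $0\le k\le K$. Write $\tau(\lambda)=R_0+z(\lambda)+\psi_{e(\lambda)}$ with $z(\lambda)$ an integer. Let $V_c(\lambda)$ be the minimum of $\lambda R+C(R)$ over the class $R_0+\psi_c+{\mathbb Z}$. This function is continuous and piecewise linear, with $V_c(0)=C_H$. By the proof of Theorem~\ref{alpha}, its slope is the optimal limit
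\begin{equation}\label{slope}
R_0+z(\lambda)+\psi_c+{\bf 1}[c<e(\lambda)] .
\end{equation}
For a block of indices $B=\{u,\dots,v\}$, define
\[
E_B(\lambda)=\min_{c\in B}\Big(\psi_c\lambda+\int_0^\lambda{\bf 1}[c<e(y)\le v]\,dy\Big).
\]
When $B=\{1,\dots,d\}$, the expression in parentheses differs from $V_c$ by a function independent of $c$. It thus suffices to compute this envelope, with a minimizing $c$ on each linear piece.

Divide $B$ into a lower half $B'$ and an upper half $B''$. Then
\[
E_B(\lambda)=\min\Big(E_{B'}(\lambda)+\int_0^\lambda{\bf 1}[e(y)\in B'']\,dy,\ E_{B''}(\lambda)\Big),
\]
and a linear scan computes $E_B$ from the two halves. Let $\kappa_B$ count the $R_k$ whose classes lie in $B$. Since $\tau$ is monotone, the $\lambda$-axis splits into at most $2\kappa_B+1$ intervals, on each of which $e$ either stays outside $B$ or is constant.

On such an interval the functions defining $E_B$ are linear. Their slopes are distinct, and are ordered by a cyclic rotation of the order of the indices. A lower envelope visits lines by decreasing slope, so it passes between $B'$ and $B''$ at most twice on the interval. Hence $E_B$ has $O(\kappa_B)$ breakpoints beyond those of the two halves, and $O(\kappa_B\log n)$ in all. Each of the $O(\log n)$ levels of the recursion therefore costs $O(n\log n)$.

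Finally, intersect the pieces with the intervals on which $\tau$ is constant, read the limit from \eqref{slope}, and put $\alpha=\lambda/(1+\lambda)$. The endpoint $\alpha=1$ receives $R_0$.
\end{proof}

\subsection{Illustrative Example and Lower Bounds}

Let $D=2$ and $n=m+1\ge6$. Choose $\delta_1=0$ and $\delta_2,\dots,\delta_{m-2}\in[0,1]$, and consider the weights
\[
w_1=w_2=w_3=10,\qquad w_{i+3}=w_1+\dots+w_{i+1}+\delta_i .
\]
They are left unnormalized. Division by their sum $Q$ divides all masses by $Q$ and subtracts $\log Q$ from all times.

Here $w_4=20$, $w_5=30+\delta_2$, and $|w_{j+2}-w_{j+1}-w_j|\le1$ for $j\ge3$. By induction, $1.5\le w_{j+1}/w_j\le1.7$ for $j\ge4$. With $q_i=w_1+\dots+w_{i+1}$, the Huffman list and the list of the numbers $2^{\beta_j}$ are
\begin{gather*}
w_1,w_2\mid w_3,q_1\mid w_4,q_2\mid\dots\mid w_n,q_{m-1}\mid q_m,\\
w_1,w_2\mid w_3,w_4\mid2w_3,w_5\mid\dots\mid2w_{n-2},w_n\mid2w_{n-1},2w_n\mid4w_n .
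\end{gather*}
So a node $i\le m-2$ sends its latest mass $\delta_i$ to node $i+1$ and the rest to node $i+2$. Node $m-1$ sends everything to node $m$. The birth times are $b_i=1+\log w_{i+2}$ for $i<m$, and $b_m=b_{m-1}+1$. Since $\log1.7<4/5$,
\begin{equation}\label{births}
b_{i+1}<b_i+\tfrac45\quad(2\le i\le m-2),\qquad b_i+1\le b_{i+2}\quad(1\le i\le m-2).
\end{equation}

Suppose that $2\le i\le m-1$ and $\delta_1\le\dots\le\delta_{i-1}$. Then $\mu_i$ consists of an atom at $b_i$ and
\begin{equation}\label{atoms}
\text{mass }\delta_k-\delta_{k-1}\text{ at time }b_k+i-k,\qquad 2\le k<i .
\end{equation}
This follows by induction. The atoms \eqref{atoms} have total mass $\delta_{i-1}$. If $\delta_i\ge\delta_{i-1}$, they all go to node $i+1$, along with mass $\delta_i-\delta_{i-1}$ from time $b_i$. By \eqref{births}, this mass survives there, while the mass sent to node $i+2$ is deleted.

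For nondecreasing $\delta$, the atoms \eqref{atoms} of $\mu_{m-1}$ are therefore exactly those that survive at the root. In terms of the probabilities $p_j=w_j/Q$,
\begin{equation}\label{example}
C(R)=C_H+\frac1Q\sum_{k=2}^{m-2}(\delta_k-\delta_{k-1})\,\lceil n-k+\log p_{k+2}-R\rceil_+,\qquad R\ge2+\log p_n .
\end{equation}
For instance, the weights $(10,10,10,20,30.5,51)$ give the following trade-off.
\begin{center}
\begin{tabular}{c|c|c}
range of $Q\,2^R$ & $Q\,C(R)$ & optimal lengths\\ \hline
$[320,\infty)$ & $312$ & $(5,5,4,3,2,1)$\\
$[244,320)$ & $312.5$ & $(4,4,3,3,3,1)$\\
$[204,244)$ & $313$ & $(4,4,3,2,2,2)$
\end{tabular}
\end{center}

\begin{theorem}\label{lower}
Let $D=2$.
\begin{enumerate}
\item The largest number of jumps of $C$, over all sources on $n$ symbols, is $\Theta(n^2)$.
\item An algebraic computation tree which receives $n$ sorted probabilities needs depth $\Omega(n\log n)$ to output the pairs $(2^{R_k},\sigma_k)$ in order. The same bound holds for computing the values $C(\ell+\log p_{\min})$ for all feasible integers $\ell\le n$.
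\end{enumerate}
\end{theorem}

\begin{proof}
1) Since $R_K\le R_0+m$, formula \eqref{main} has at most $Km$ jumps after $R_0$.

For the lower bound, take $\delta$ strictly increasing, such that no ratio of two of $w_4,\dots,w_n$ is a power of two. Each successive choice of $\delta_i$ has only finitely many values to avoid. Different terms of \eqref{example} then jump at different points. By \eqref{births}, the atom of index $k$ lies more than $(m-1-k)/5$ after $R_0$, so its term has more than that many jumps. The total exceeds $(n-3)(n-4)/10$.

2) Let $y_1,\dots,y_M\in(0,1)$. Take any $u\ge10M+7$ and put $m=u+2M+1$; every large $n$ arises in this way with $M=\Theta(n)$. Set $\delta_{u+2s-2}=y_s$ for $1\le s\le M$, and $\delta_i=1$ for all other $i\ge2$.

By \eqref{atoms}, $\mu_u$ consists of an atom at $b_u$ and a unit atom at $T=b_2+u-2=u+\log w_1$. Mark this unit of mass. By \eqref{births}, $T-b_u>(u-2)/5\ge2M+1$. At a node $i\ge u$, the birth time and all unmarked atoms are at times at most $b_u+i-u<T$. So the marked mass is never deleted, and it is always the latest mass present.

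Index the marked mass by $\xi\in[0,1)$. We claim that all of it reaches node $u+2s$, and that the point $\xi$ is there at time
\[
T+s+\#\{s'\le s:y_{s'}>\xi\}.
\]
Suppose this holds for some $s<M$. The time is nonincreasing in $\xi$, so the points $\xi<y_{s+1}$ go to the next node. From there they take an arc of capacity $1$, and reach node $u+2s+2$ with delay two. The other points go there directly with delay one. This proves the claim.

At the root, the point $\xi$ is thus at time $T+M+1+\#\{s':y_{s'}>\xi\}$. Hence for $1\le s\le M$, the tail of $\mu_m$ at time $T+2M+1-s=m-s+\log w_1$ is the $s$th smallest of $y_1,\dots,y_M$. After normalization, \eqref{diff} shows that this number is
\[
Q\big(C(m-s+\log p_{\min})-C(m-s+1+\log p_{\min})\big).
\]

The sorted probabilities are built from the $y_s$ in $O(n)$ operations. Either output in the statement gives the $y_s$ in sorted order after $O(n)$ more, and so decides whether they are distinct. Ben-Or \cite{benor} proved that deciding membership in a subset of ${\mathbb R}^M$ with $N$ connected components requires depth at least $c\log N-c'M$, for absolute constants $c,c'>0$. The points of $(0,1)^M$ with distinct coordinates form $M!$ components, and the bound follows.
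\end{proof}

\begin{remark}
Each jump of $C$ requires a different code. By part 1, any method which lists the Pareto-optimal codes, or only their pay-offs, needs at least quadratic time in the worst case. Theorem~\ref{codes} stores a code for every jump in $O(n)$ numbers.
\end{remark}

\section{Conclusion and Future Directions}

For integer prefix codes, the trade-off between maximum and average redundancy is described by a measure with fewer than $2n$ atoms. A merging rule on the Huffman tree computes this measure in $O(n\log n)$ operations, which is optimal for binary codes in the algebraic computation tree model. This supplies the Huffman-like algorithm sought in \cite{source} for the pay-off combining the two redundancies.

Two questions remain. The bound $O(n\log^2n)$ for all $\alpha$ is not shown to be optimal. In universal coding, the regret is measured against a maximized likelihood which differs from the averaging distribution. Lemma~\ref{inter} uses the fact that the two coincide here, and it would be useful to know for which classes of sources a short formula such as \eqref{main} still exists.

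\end{document}
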